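# Back to the Policy Gradient Theorem: Exponential Time with Separate Parameters, Polynomial Time with One Shared Normalizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient can take exponential time, and the standard polynomial-time remedies alter the update by projecting, regularizing or preconditioning it. We ask whether a better parametrization would be enough, and show that the answer depends on parameter sharing between states. If states have their own parameters, then for any smooth maps from parameters to action probabilities, there is a deterministic two-action MDP with uniform initial distribution on which the gradient flow stays $1/10$ away from optimality for a time exponential in the horizon. The same holds with finite learning rates for a large class that includes the softmax, escort and Hadamard parametrizations. We then introduce a parametrization in which all states share one log-sum-exp normalizer. With it, unmodified policy gradient with a constant learning rate finds an $\varepsilon$-optimal policy in polynomially many updates, on every MDP whose initial distribution covers the states. The guarantee extends to single-trajectory REINFORCE and, up to an approximation error, to trained features.

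## 1 INTRODUCTION

The policy gradient theorem (Williams, 1992; Sutton et al., 1999) leaves the choice of parametrization to its user. With the softmax, policy gradient converges to a global optimum (Agarwal et al., 2021; Mei et al., 2020b), but it may need exponentially many updates (Li et al., 2023). The escort transform (Mei et al., 2020a) and the Hadamard parametrization (Liu et al., 2023) were proposed as alternatives. Their rates involve the smallest probability that the run ever assigns to the optimal actions, and no polynomial bound on its inverse is known.

Laroche and Tachet des Combes (2022) argued that the fault lies with the theorem itself. Its updates are symmetric with respect to the value target, so undoing $n$ updates takes $n$ more, and this delay should compound along a chain of decisions. They illustrated the compounding with a domino setting, which they present as a thought experiment: its values are prescribed by hand, and realizing them takes exponentially large rewards. This leaves a basic question open. *Is there a parametrization with which plain policy gradient solves every MDP in polynomial time, given an exploratory initial distribution?*

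We first prove that their diagnosis is correct when states do not share parameters. We build an MDP with bounded rewards on which the gradient flow needs exponential time to reach constant accuracy. Each state may use a different map, with any number of parameters, and no monotonicity or concavity is assumed.

We then show that the answer to the question is nevertheless yes. Dividing the direct parametrization by a single normalizer, common to all states, gives a smooth and unconstrained parametrization of the same policies as the softmax. Its policy gradient converges in polynomial time with a constant learning rate. To our knowledge, no parametrization was previously known to have this property.

Because this update is a true gradient, it can be sampled and backpropagated. This addresses two further problems posed by Laroche and Tachet des Combes (2022): finding an update that avoids slow unlearning and tolerates stochastic estimates, and adapting the direct parametrization to function approximation. The paper is theoretical, and the proofs are in Appendix A.

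We make three contributions:

- We prove an exponential lower bound on the policy gradient flow that holds for every smooth parametrization with separate parameters, and show that its exponent is nearly tight.
- We give an explicit parametrization with which unmodified policy gradient takes polynomial time.
- We extend this guarantee to stochastic updates and to function approximation.

## 2 FAMILIES OF POLICY UPDATES

We consider finite MDPs with $|\mathcal A|\ge2$, rewards in $[0,1]$, initial distribution $\mu$, discount factor $\gamma<1$ and horizon $H\doteq1/(1-\gamma)$. The objective and the state visitation of a policy $\pi$ are
$$\mathcal J(\pi)\doteq\mathbb E\Big[\sum_{i\ge0}\gamma^iR_i\Big],\qquad d_\pi(s)\doteq\sum_{i\ge0}\gamma^i\,\mathbb P(S_i=s).\tag{1}$$
We write $v_\pi$, $q_\pi$ and $\mathrm{adv}_\pi\doteq q_\pi-v_\pi$ for the value, action-value and advantage functions. We also write $\mathcal J_\star$ for the optimum, $\bar\pi$ for the uniform policy, and $\mu_{\min}\doteq\min_s\mu(s)$.

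A parametrization is a map $\theta\mapsto\pi_\theta$ with an initial point $\theta_0$, both fixed before the rewards and transitions are known. Its policy gradient update $U_{\rm PG}$ is
$$\theta_{t+1}=\theta_t+\eta_t\nabla\mathcal J(\theta_t),\qquad\nabla\mathcal J(\theta)=\sum_sd_{\pi_\theta}(s)\sum_aq_{\pi_\theta}(s,a)\nabla\pi_\theta(a|s).\tag{2}$$
The gradient flow $\dot\theta=\nabla\mathcal J(\theta)$ is its limit for small learning rates.

### 2.1 Updates with separate parameters

Let $\mathcal A=\{a_1,a_2\}$. We call a set of states *separate* if each state $s$ in it satisfies $\pi_\theta(a_2|s)=f_s(\theta^s)$, where:

- the $\theta^s$ are pairwise disjoint blocks of coordinates of $\theta$, of any dimensions;
- the initial policy is uniform, that is, $f_s(\theta_0^s)=1/2$;
- $\nabla f_s$ is locally Lipschitz and $\|\nabla f_s\|\le1$.

The value $1$ in the last bound only fixes the unit of time. The policy in the other states may depend on $\theta$ in any differentiable way. With the tabular softmax, all states are separate.

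### 2.2 Shared-normalizer update: $U_{\text{PG-SN}}$

Let $\theta=(w,\psi)$, and let $\phi_\psi(s,a)$ be features with $\sum_a\phi_\psi(s,a)=0$ and $\|\phi_\psi(s,a)\|\le1$. We define
$$z(s,a)\doteq\langle w,\phi_\psi(s,a)\rangle,\qquad N\doteq1+\log\sum_{s,a}e^{-z(s,a)},\qquad\pi_\theta(a|s)\doteq\frac1{|\mathcal A|}\Big(1+\frac{z(s,a)}N\Big).\tag{3}$$
Since $N+z(s,a)\ge1$, this is a policy for every $\theta$. We let $U_{\text{PG-SN}}$ denote update (2) under parametrization (3), and we set $\ell\doteq1+\log(|\mathcal S||\mathcal A|)$.

In the *tabular case* there is no $\psi$, and $z(s,a)=w_{s,a}-\frac1{|\mathcal A|}\sum_bw_{s,b}$. Eq. (3) then represents exactly the policies with full support, with as many parameters as the softmax (Appendix A.1).

### 2.3 Related updates

Polynomial guarantees are known for projected gradient, log-barrier regularization and natural gradient (Agarwal et al., 2021; Xiao, 2022). Labbi et al. (2026) obtain one by combining a Tsallis parametrization with a matching regularizer and a projection. None of these updates has the form (2). Rescaling a point radially in place of projecting it is a known device in convex optimization (Renegar, 2016) and safe control (Tabas and Zhang, 2022), and Eq. (3) is a smooth version of it. Levin et al. (2024) study the spurious stationary points created by smooth parametrizations.

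On the negative side, Anagnostides et al. (2026) show that the inertia of follow-the-regularized-leader causes exponential delays in potential games, for any permutation-invariant regularizer. Our first step turns a gradient flow into dynamics of that kind, in the spirit of Amid and Warmuth (2020). From Li et al. (2023) we borrow the use of a chain with exit rewards, and of auxiliary states that boost visitations. The idea that decaying visitations aggravate unlearning is due to Laroche and Tachet des Combes (2022).

## 3 THEORETICAL ANALYSIS

Table 1 summarizes the results. Section 3.1 gives the lower bound. Section 3.2 gives the convergence rate of $U_{\text{PG-SN}}$. Section 3.3 treats stochastic updates and function approximation.

| Update | Plain gradient of $\mathcal J$ | Worst-case time |
|---|---|---|
| Softmax | yes | at least exponential |
| Escort ($p\ge2$), Hadamard | yes | at least exponential\* |
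| Any separate parameters (flow) | yes | at least exponential\* |
| Projected, log-barrier, natural gradient | no | polynomial |
| Shared normalizer\* | yes | polynomial\* |

**Table 1:** Time to reach a given accuracy from a uniform initial distribution. A star marks what is new in this paper.

### 3.1 Slow unlearning with separate parameters

The lower bound of Li et al. (2023) is specific to the softmax. The following one applies to every choice of the maps $f_s$.

**Theorem 1 (Exponential time with separate parameters).** *There is an absolute constant $C$ with the following property. Let $h\ge1$ be an integer, and consider a parametrization with $|\mathcal S|\ge Ch^3$ and at least $Ch$ separate states. Then there is a deterministic two-action MDP on $\mathcal S$, with uniform $\mu$ and $H\le Ch$, on which $\mathcal J_\star-\mathcal J\ge1/10$ in the following cases.*

- *(i) Along the gradient flow, up to time $2^h$.*
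- *(ii) Along $U_{\rm PG}$ with any learning rates $\eta_t\le1/25$, as long as $\sum_{i<t}\eta_i\le2^h$. Here we assume that each $\nabla f_s$ is $1$-Lipschitz, and that either $\theta^s$ is a scalar or $\|\nabla f_s\|$ is a function of $f_s$.*
- *(iii) Both conclusions also hold for the Hadamard update with $\eta_t\le1/50$, and for the escort transform of exponent $p\ge2$ with $\eta_t\le1/(5H^3)$.*

The Hadamard update takes Riemannian gradient steps for $\pi(a|s)=\theta_{s,a}^2$ on the unit sphere. The escort transform is $\pi(a|s)\propto|\theta_{s,a}|^p$. Both start from the uniform policy. For the escort transform, we take $\|\theta_0^s\|=r_p\ge1$, a radius beyond which its gradient and Hessian have norm at most $1$. Any other radius amounts to rescaling the learning rates.

Case (ii) includes the softmax and, after rescaling, any increasing function of the logit difference with positive bounded slope and bounded second derivative. Of the three structural assumptions of Laroche and Tachet des Combes (2022), it keeps only a weak form of the first.

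**Corollary 2 (Sharing is necessary).** *Suppose a family of parametrizations, one for each $\mathcal S$, makes the gradient flow reach $\mathcal J_\star-\mathcal J<1/10$ in time $\mathrm{poly}(|\mathcal S|,H)$ on all two-action MDPs with uniform $\mu$. Then its sets of separate states have size $\mathcal O(\log|\mathcal S|)$.*

The mechanism is as follows. With two actions, the gradient in block $s$ is a scalar multiple of $\nabla f_s$. The block therefore slides along a fixed curve, and the policy is a monotone function of the accumulated scalar. This symmetry alone does not imply slowness, since natural gradient shares it. It becomes costly through the factor $d_\pi(s)$ in Eq. (2).

We place a *gate* in front of each decision of a chain. The gate sends heavy traffic to the decision while its target is wrong, and diverts that traffic before the decision can recover. The state must then unlearn with a small fraction of the weight it learnt with, so each decision at least doubles the elapsed time. A second gadget, the *timer*, creates the initial delay whatever the shape of the maps $f_s$.

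For the softmax, Li et al. (2023) obtain a doubly exponential bound. No such bound holds for all parametrizations.

**Proposition 3 (Tightness of the exponent).** *Let $\varepsilon\in(0,1]$. On any MDP with $\mu_{\min}>0$, the Hadamard gradient flow started at $\bar\pi$ is $\varepsilon$-optimal after time $\big(8|\mathcal A|H^3/(\mu_{\min}\varepsilon)\big)^{\lceil H\log(2H/\varepsilon)\rceil}$.*

For $|\mathcal S|=\mathcal O(h^3)$ and $H=\mathcal O(h)$, this is $2^{\mathcal O(h\log^2h)}$ in the setting of Theorem 1.

*Disclaimer:* For arbitrary overparametrized blocks, Theorem 1 covers only the gradient flow. We do not rule out blocks that exploit the discretization error of a finite learning rate, nor learning rates above the stated ranges.

### 3.2 Convergence rates with a shared normalizer

The softmax gradient controls the optimality gap only up to a factor $\min_s\pi(a_\star(s)|s)$ (Mei et al., 2020b). The shared normalizer removes this factor. To see why, define
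$$\mathbb A_\pi(\pi')\doteq\sum_sd_\pi(s)\sum_a\pi'(a|s)\,\mathrm{adv}_\pi(s,a),\qquad\Gamma\doteq-\mathbb A_{\pi_\theta}(\bar\pi),\qquad\omega(s,a)\doteq e^{1-N-z(s,a)}.$$
Here $\mathbb A_\pi$ is the policy advantage of Kakade and Langford (2002), up to normalization. The weights $\omega$ form a probability distribution on $\mathcal S\times\mathcal A$, whose entropy we denote by $\mathrm{Ent}(\omega)$. For a vector $u$, let $\pi^u(a|s)\doteq(1+\langle u,\phi_\psi(s,a)\rangle)/|\mathcal A|$. This is a policy whenever it is nonnegative.

**Proposition 4 (Gradient identities for $U_{\text{PG-SN}}$).** *For all $\theta$ and $u$,*
$$N\langle\nabla_w\mathcal J,u\rangle=\mathbb A_{\pi_\theta}(\pi^u)+|\mathcal A|\,\Gamma\,\langle\omega,\pi^u\rangle,\tag{4}$$
$$N\langle\nabla_w\mathcal J,w\rangle=\Gamma\,\big(1+\mathrm{Ent}(\omega)\big).\tag{5}$$

When $\Gamma\ge0$, Eq. (4) bounds the gradient from below by the advantage of any policy $\pi^u$, however unlikely its actions currently are. The term in $\omega$ pushes up the least likely actions, as a projection would. The price is the factor $N$, and Eq. (5) shows that $N$ grows slowly.

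**Theorem 5 (Polynomial time of $U_{\text{PG-SN}}$).** *Consider the tabular case on any MDP with $\mu_{\min}>0$. Let $w_0=0$, and let the learning rate be a constant $\eta\le1/(13H^3)$. Then for all $T\ge1$,*
$$\mathcal J_\star-\mathcal J(\theta_T)\le\frac{5|\mathcal A|^4|\mathcal S|H^4}{\mu_{\min}^4}\left(\frac{H^4\ell^2}{\eta T}\right)^{1/3}.$$

The parametrization depends on neither the MDP, the discount factor, nor the target accuracy. Its action probabilities have gradients of norm at most $1$, as in Section 2.1. The exponential separation from Theorem 1 is therefore not a change of time unit.

### 3.3 Stochastic updates and function approximation

We now train $w$ and $\psi$ together, from one trajectory per update. We assume that $\psi\mapsto\phi_\psi(s,a)$ is $C^2$, and that its first and second derivatives along unit directions have norm at most $K$, where $K\ge1$. A centered and rescaled $\tanh$ layer on bounded inputs is an example.

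We stop each trajectory with probability $1-\gamma$ after every step, and let $L$ be its length. The update is REINFORCE:
$$\theta_{t+1}=\theta_t+\eta\hat g_t,\qquad\hat g_t\doteq\sum_{0\le i\le j<L}R_j\,\nabla\log\pi_{\theta_t}(A_i|S_i).\tag{6}$$

As in the analysis of local policy search (Kakade and Langford, 2002; Scherrer and Geist, 2014), we compare the best advantage that the last layer can express with the best advantage overall:
$$\mathcal G_R(\theta)\doteq\max_{\|u\|\le R,\ \pi^u\ge0}\mathbb A_{\pi_\theta}(\pi^u),\qquad\varepsilon_{\rm app}(\theta)\doteq\max_{\pi'}\mathbb A_{\pi_\theta}(\pi')-\mathcal G_R(\theta).$$
Let $C_\star\doteq\max_sd_{\pi_\star}(s)/\mu(s)$ be the usual mismatch coefficient.

**Theorem 6 (REINFORCE with trained features).** *Let $\varepsilon,\zeta\in(0,1]$ and $R\ge1$, and let $\theta_0$ be arbitrary. There are explicit $\mathcal T$ and $T_0$, polynomial in $|\mathcal A|$, $\log|\mathcal S|$, $H$, $K$, $R$, $\|w_0\|$, $1/\varepsilon$ and $1/\zeta$, with the following property. Run $T\ge T_0$ updates (6) with $\eta=\mathcal T/T$. With probability at least $1-\zeta$, some $t<T$ satisfies*
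$$\mathcal G_R(\theta_t)\le\varepsilon\qquad\text{and}\qquad\mathcal J_\star-\mathcal J(\theta_T)\le\varepsilon+C_\star\big(\varepsilon+\varepsilon_{\rm app}(\theta_t)\big).$$
*In the tabular case, $\varepsilon_{\rm app}=0$ for $R=|\mathcal A|\sqrt{|\mathcal S|}$.*

In particular, the last iterate of tabular REINFORCE has polynomial sample complexity, without regularization, projection or batching.

*Disclaimer:* The polynomials in Theorems 5 and 6 have high degree, especially the second, and they are worse than those known for projected or natural gradient. In addition, computing $N$ takes a pass over all state-action pairs. We do not analyze mini-batch estimates of it.

## 4 CONCLUSION

We asked whether the choice of parametrization can make plain policy gradient efficient. With separate parameters, slow unlearning compounds exponentially on an MDP with bounded rewards. This holds for every smooth parametrization under the gradient flow, and for the standard ones with finite learning rates. One normalizer shared by all states restores polynomial time, and it remains effective with sampled gradients and trained features.

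Two questions seem the most useful to pursue. The first is whether a smooth parametrization can reach the rate $\mathcal O(t^{-1})$ with a polynomial constant and a constant learning rate. The second is whether normalizing over a mini-batch preserves the guarantee.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22.

Amid, E. and Warmuth, M. K. (2020). Reparameterizing mirror descent as gradient descent. In *NeurIPS*.

Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026). (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

Kakade, S. M. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

Labbi, S., Tiapkin, D., Mangold, P., and Moulines, E. (2026). Beyond softmax and entropy: Convergence rates of policy gradients with $f$-softargmax parameterization & coupled regularization. arXiv:2601.12604.

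Laroche, R. and Tachet des Combes, R. (2022). Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. In *AISTATS*. arXiv:2202.07496.

Levin, E., Kileel, J., and Boumal, N. (2024). The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

Li, G., Wei, Y., Chi, Y., and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*. arXiv:2102.11270.

Liu, J., Chen, J., and Wei, K. (2023). On the linear convergence of policy gradient under Hadamard parameterization. arXiv:2305.19575.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D. (2020a). Escaping the gravitational pull of softmax. In *NeurIPS*.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020b). On the global convergence rates of softmax policy gradient methods. In *ICML*.

Renegar, J. (2016). "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization*, 26(4).

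Scherrer, B. and Geist, M. (2014). Local policy search in a convex space and conservative policy iteration as boosted policy search. In *ECML-PKDD*.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. In *NeurIPS*.

Tabas, D. and Zhang, B. (2022). Computationally efficient safe reinforcement learning for power systems. In *American Control Conference*.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8.

Xiao, L. (2022). On the convergence rates of policy gradient methods. *JMLR*, 23.

## A THEORY

### A.1 Notations and preliminaries

We have $d_\pi\ge\mu$, $\sum_sd_\pi(s)=H$ and $0\le q_\pi\le H$. The performance difference lemma (Kakade and Langford, 2002) states that
$$\mathcal J(\pi')-\mathcal J(\pi)=\sum_sd_{\pi'}(s)\sum_a\pi'(a|s)\,\mathrm{adv}_\pi(s,a).\tag{7}$$
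Let $\mathsf P_\pi$ be the transition matrix of $\pi$. Differentiating Bellman's equation along a curve of policies gives
$$\dot v=(I-\gamma\mathsf P_\pi)^{-1}\sum_a\dot\pi(a|\cdot)\,q(\cdot,a).\tag{8}$$
Hence all values are nondecreasing if $\sum_a\dot\pi\,q\ge0$ in every state. By (7), the same holds in discrete time if $\sum_a(\pi_{t+1}-\pi_t)q_{\pi_t}\ge0$ in every state.

For parametrization (3), set $\rho\doteq\sqrt{\ell^2+\|w\|^2}$. The entries of $z$ sum to zero and are bounded by $\|w\|$. Using Jensen's inequality for the first bound, we have
$$\ell\le N\le\ell+\|w\|\le\sqrt2\rho,\qquad1\le1+\mathrm{Ent}(\omega)\le\ell,\qquad|\Gamma|\le H^2.\tag{9}$$

In the tabular case, any policy $\pi'$ equals $\pi^u$ for $u=|\mathcal A|\pi'-1$, and this $u$ satisfies $\|u\|\le|\mathcal A|\sqrt{|\mathcal S|}$. If $\pi'$ has full support, some $n>0$ solves $\sum_{s,a}e^{-n|\mathcal A|\pi'(a|s)}=e^{-1}$. Then $w=nu$ gives $N=n$ and $\pi_\theta=\pi'$.

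### A.2 Lower bound proofs (Section 3.1)

#### A.2.1 The MDP

We make no attempt to optimize constants. Set
$$m=2h+1,\quad\beta=\frac1{8(h+1)},\quad\delta=\frac\beta{2000},\quad M=\frac5\delta,\quad\gamma=1-\frac\delta{200},\quad c_k=\frac12+k\beta.$$
Note that $c_k\le3/4$ for $k\le m$. Let $F=\lfloor(|\mathcal S|-M-1)/(m+1)\rfloor-2$. For $C$ large enough, we have $F\ge10/\delta^2$ and $H\le Ch$, and there are at least $M+2m+1$ separate states.

The states are listed below. Rewards are zero unless specified, and to *terminate* is to move to a sink.

- **Timer** $\mathsf t_1,\dots,\mathsf t_M$. Action *quit* terminates. Action *go* moves from $\mathsf t_i$ to $\mathsf t_{i+1}$, and in $\mathsf t_M$ it terminates with reward $1$.
- **Dominoes** $\mathsf s_0,\dots,\mathsf s_m$. In $\mathsf s_k$, *quit* terminates with reward $c_k$, and *go* moves to $\mathsf s_{k-1}$, where $\mathsf s_{-1}\doteq\mathsf t_1$.
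- **Gates** $\mathsf g_0,\dots,\mathsf g_m$. For $k\ge1$, *enter* moves from $\mathsf g_k$ to $\mathsf s_k$, and *skip* moves to $\mathsf s_{k-1}$ with reward $\beta/4$. Both actions of $\mathsf g_0$ move to $\mathsf s_0$.
- **Feeders.** Each gate has $F$ states whose two actions both move to it.
- **Sinks.** The remaining states, between $1$ and $m+1$ in number, are absorbing.

*Level $k$* consists of $\mathsf s_k$, $\mathsf g_k$ and its feeders. The *decision states* are the timer states, the dominoes and $\mathsf g_1,\dots,\mathsf g_m$. We take these $M+2m+1$ states among the separate ones. In every other state the two actions are identical, so its policy affects nothing and its term in Eq. (2) vanishes.

The *signal* of a decision state is $g(s)\doteq d_\pi(s)\big(q_\pi(s,a_2)-q_\pi(s,a_1)\big)$, so that $\nabla_{\theta^s}\mathcal J=g(s)\nabla f_s$. A decision state is visited at most once, and its two action values differ by at most $1$ (see Eq. (12) for the gates). Hence $|g(s)|\le1$.

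#### A.2.2 Reduction to symmetric runs

A *link* is a nondecreasing $1$-Lipschitz function $\sigma:\mathbb R\to[0,1]$ with $\sigma(0)=1/2$. A run is *symmetric with links $(\sigma_s)$* if $\pi(a_2|s)=\sigma_s(x(s))$ in each decision state. Here the *accumulator* $x(s)$ starts at $0$ and follows either $\dot x(s)=g(s)$, or
$$x_{t+1}(s)=x_t(s)+\lambda_t(s)\,\eta_t\,g_t(s),\qquad\lambda_t(s)\in[0.95,1.05],\quad\eta_t\le1/25.$$

**Lemma 7.** *In each case of Theorem 1, and however roles and action labels are assigned to the decision states, the run is symmetric with links that depend only on the parametrization.*

*Proof.* We drop the index $s$. Let $\vartheta$ solve $\vartheta'=\nabla f(\vartheta)$ on $\mathbb R$ with $\vartheta(0)=\theta_0$. Then $\sigma\doteq f\circ\vartheta$ is a link, since $\sigma'=\|\nabla f(\vartheta)\|^2\in[0,1]$.

*Case (i).* Both $\theta$ and $\vartheta(x)$ solve $\dot\theta=g\nabla f(\theta)$ from $\theta_0$. They coincide by uniqueness.

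*Case (ii).* If $\nabla f(\theta_0)=0$, the block never moves and the claim is trivial. Otherwise $\vartheta$ never meets a critical point of $f$, so $\sigma$ is a diffeomorphism onto an open interval $I$.

Let $O=\vartheta(\mathbb R)$ if $\theta$ is a scalar, and $O=f^{-1}(I)$ otherwise. On $O$, define $\chi\doteq\sigma^{-1}\circ f$. Under either assumption, $\sigma'(\chi)=\|\nabla f\|^2$ on $O$, so $\nabla\chi=\nabla f/\|\nabla f\|^2$. Moreover, a continuous path cannot leave $O$ while $\chi$ stays bounded on it.

Consider a step $\theta(r)=\theta+r\epsilon\nabla f(\theta)$, $r\in[0,1]$, from a point $\theta\in O$, where $\epsilon=\eta_tg_t$. We have $\|\nabla f(\theta(r))-\nabla f(\theta)\|\le|\epsilon|\,\|\nabla f(\theta)\|$. Therefore $\frac{d}{dr}\chi(\theta(r))=\epsilon\lambda(r)$, where
$$\lambda(r)=\frac{\langle\nabla f(\theta(r)),\nabla f(\theta)\rangle}{\|\nabla f(\theta(r))\|^2},\qquad|\lambda(r)-1|\le\frac{|\epsilon|}{1-|\epsilon|}\le\frac1{24}.$$
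The step thus stays in $O$, and $x_t=\chi(\theta_t)$ is the required accumulator.

*Case (iii), Hadamard.* Here $f=\sin^2\varphi$, where $\varphi$ is the polar angle, so the flow falls under (i). A step adds $\arctan(\epsilon f'(\varphi))$ to $\varphi$. This is a scalar gradient step with $\epsilon$ multiplied by a factor in $[0.999,1]$. Since $|f''|\le2$ and $|\epsilon|\le1/50$, the computation of (ii) applies.

*Case (iii), escort.* The gradient is orthogonal to $\theta^s$. The flow therefore stays on the circle of radius $r_p$, where (i) applies, and discrete steps never decrease $\|\theta^s\|$. By Lemma 10 with $C_1=C_2=2$, $\mathcal J$ is $5H^3$-smooth along each step. Each step thus gains at least $\frac{\eta_t}2\|\nabla\mathcal J\|^2$, and
$$0\le\|\theta_t^s\|^2-r_p^2\le\sum_i\eta_i^2\|\nabla\mathcal J(\theta_i)\|^2\le\frac{2H}{5H^3}\le0.005.$$
The product $\|\theta^s\|\,\|\nabla f\|$ is a function of $f$. The computation of (ii) therefore holds with $\lambda(r)$ multiplied by $r_p^2/\|\theta^s(r)\|^2\in[0.995,1]$. ∎

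#### A.2.3 Proof of Theorem 1

By Lemma 7, it suffices to fix the links and find one assignment of roles on which every symmetric run is slow.

**Assigning the roles.** For each decision state, let
$$X_s\doteq\inf\{x\ge0:\ \sigma_s(x)\ge1-\delta\ \text{ and }\ \sigma_s(-x)\le\delta\}\in[\tfrac12-\delta,\infty].$$
The $M$ states with the largest $X_s$ form the timer, and $X$ denotes the smallest $X_s$ among them. The other roles are assigned arbitrarily.

Swapping the two action labels of a state replaces its link by $1-\sigma_s(-x)$. We orient all accumulators towards *go* and *skip*. In the timer, we choose the labels so that *go* has probability below $1-\delta$ whenever the accumulator is below $X$.

**Changing the time scale.** Every gate has visitation $W=(1+\gamma F)/|\mathcal S|\le1/4$. We measure visitations in units of $W$. Each state then has initial mass $\nu=1/(1+\gamma F)$, and $M\nu\le\delta$.

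We use the time $\tau=1.05\,W\sum_{i<t}\eta_i$, or $1.05\,W$ times the flow time. Between updates, we hold the policy fixed and interpolate the accumulators linearly. The claim concerns finitely many updates, so we may continue the run with $\eta_t=1/25$ and $\lambda_t=1$, and assume that $\tau$ covers $[0,\infty)$.

Each accumulator is now Lipschitz in $\tau$. Almost everywhere, its derivative is its rescaled signal times a factor in $[0.9,1]$. All values are nondecreasing in $\tau$, because each probability moves towards the better action (Appendix A.1).

The policy is computed from an accumulator value that differs from the current one by at most $1.05/25\le X/10$. With $Y\doteq1.1X$, the probability of *go* or *skip* is therefore
$$\begin{cases}\le\delta&\text{in a domino or gate with accumulator}\le-Y,\\ \ge1-\delta&\text{in a domino or gate with accumulator}\ge Y,\\ \le1-\delta&\text{in a timer state with accumulator}\le0.8Y.\end{cases}\tag{10}$$

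**The equations.** For the domino $\mathsf s_k$, let $p_k$ be the probability of *go*, $x_k$ the accumulator, $v_k$ the value and $d_k$ the visitation. For the gate $\mathsf g_k$, let $b_k$ be the probability of *skip* and $y_k$ the accumulator. Let $v_{-1}$ be the value of $\mathsf t_1$, and set $b_0=b_{m+1}=p_{m+1}=d_{m+1}=0$.

The signal of $\mathsf s_k$ is $d_kD_k$, where $D_k\doteq\gamma v_{k-1}-c_k\in[-\frac34,\frac12]$. The signal of $\mathsf g_k$ is $G_k\doteq\beta/4+\gamma v_{k-1}-\gamma v_k$. Since $v_k=c_k+p_kD_k$, we get
$$D_{k+1}=-\beta+p_kD_k-(1-\gamma)v_k,\tag{11}$$
$$G_k=\beta/4+(1-p_k)D_k+(1-\gamma)v_k,\tag{12}$$
$$d_k=\nu+\gamma(1-b_k)+\gamma b_{k+1}+\gamma p_{k+1}d_{k+1}.\tag{13}$$
In these equations, $0\le(1-\gamma)v_k\le\delta$. Define
$$\tau_0\doteq\inf\{\tau:v_{-1}>0.01\},\qquad\tau_k\doteq\inf\{\tau:D_k>-\beta/4-2\delta\}\quad(1\le k\le m).$$
Before $\tau_k$ we have $D_k<0$, and hence $D_{k+1}\le-\beta$ by (11). So $\tau_0\le\tau_1\le\dots\le\tau_m$.

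Our goal is to show that $\tau_{h+1}>2^h$. If $X=\infty$, then $v_{-1}\le(1-\delta)^M\le e^{-5}<0.01$ at all times, and $\tau_0=\infty$. We therefore assume $X<\infty$.

**Step 1: the timer is slow.** On $[0,\tau_0)$ we have $D_0\le-0.49$, and $D_k\le-\beta$ for $k\ge1$. So every $p_k\le1/2$. By (12), $G_k\le-\beta/4+\delta$, so every $b_k\le1/2$. By (13) and downward induction, $0.49\le d_k\le4$, and also $d_0\ge\gamma$. It follows that, on $[0,\tau_0)$,
$$\dot x_0\le-0.4,\qquad\dot x_k\le-\beta/5,\qquad\dot y_k\le-\beta/5\qquad(k\ge1).\tag{14}$$
By (10), $p_0\le\delta$ on $[2.5Y,\tau_0)$. For $\tau\le\tau_0$, this gives
$$\int_0^\tau p_0\le1.25Y+\delta\tau.\tag{15}$$

Let $\alpha_i$ be the probability of *go* in $\mathsf t_i$, so that $v_{-1}=\gamma^{M-1}\prod_j\alpha_j$. Timer signals are nonnegative, so $\alpha_i\ge1/2$. Trajectories that start inside the timer contribute at most $M\nu\le\delta$ to the signal of $\mathsf t_i$. Before $\tau_0$, those that arrive through $\mathsf s_0$ contribute
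$$\Big(\gamma^ip_0d_0\prod_{j<i}\alpha_j\Big)\Big(\gamma^{M-i}\prod_{j>i}\alpha_j\Big)=\frac{\gamma p_0d_0v_{-1}}{\alpha_i}\le0.08\,p_0.$$
By (15), every timer accumulator is at most $0.1Y+1.08\,\delta\tau$ for $\tau\le\tau_0$.

Suppose $\tau_0<Y/(2\delta)$. The timer accumulators would then stay below $0.8Y$ until slightly after $\tau_0$. By (10), we would have $v_{-1}\le(1-\delta)^M<0.01$ until then, which contradicts the definition of $\tau_0$. Thus
$$\tau_0\ge Y/(2\delta)=1000\,Y/\beta.\tag{16}$$

**Step 2: every level commits to the wrong action.** Let $\bar\tau\doteq5Y/\beta<\tau_0$. By (14), all $x_k$ and $y_k$ are at most $-Y$ at time $\bar\tau$. Fix $k\ge1$.

On $[\bar\tau,\tau_k)$ we have $D_k<0$, so $x_k\le-Y$ and $p_k\le\delta$. Eq. (12) then gives $G_k\le\beta/4+D_k+2\delta\le0$. Hence
$$x_k,y_k\le-Y,\qquad p_k,b_k\le\delta,\qquad G_k\le0\qquad\text{on }[\bar\tau,\tau_k).\tag{17}$$
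By (11) at time $\bar\tau$, and since values are nondecreasing,
$$D_k\ge-\beta-2\delta\qquad\text{on }[\bar\tau,\infty).\tag{18}$$

On $[0,\bar\tau]$, Eq. (11) gives $|D_1|\le\beta+\delta+p_0$ and $|D_{j+1}|\le\beta+\delta+|D_j|/2$. By induction, $|D_k|\le3\beta+p_0$. Since $G_k\ge D_k$ on this interval, (15) yields
$$y_k(\bar\tau)\ge-(3\beta\bar\tau+1.25Y+\delta\bar\tau)\ge-17Y.\tag{19}$$

**Step 3: each domino doubles the time.** Fix $1\le k\le h$ with $\tau_k<\infty$. We show that $\tau_{k+1}\ge2\tau_k$. The proof tracks how far the domino lags behind its gate:
$$\Psi\doteq x_k-\tfrac{10}9\min(y_k,Y).$$
By (17) and (19), $\Psi(\bar\tau)\le18Y$.

On $[\bar\tau,\tau_k)$, we have $d_k\ge\gamma(1-\delta)$ by (17), so $\dot x_k\le-0.89|D_k|$. We also have $\dot y_k\ge G_k\ge\beta/4-|D_k|$. With (18), this gives
$$\dot\Psi\le\big(\tfrac{10}9-0.89\big)(\beta+2\delta)-\tfrac5{18}\beta\le-\beta/20.\tag{20}$$

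Let $\tau'\doteq\inf\{\tau\ge\tau_k:x_k>-Y\}$. On $[\tau_k,\tau')$ we have $p_k\le\delta$, so $D_{k+1}\le-\beta+\delta$ by (11). Hence $\tau'\le\tau_{k+1}$, and (17) holds on this interval for all levels above $k$. Eq. (13) then gives $d_{k+1}\le4$ and $d_k\le1-b_k+6\delta$. By monotonicity, $D_k>-\beta/4-2\delta$ after $\tau_k$.

Almost everywhere on $(\tau_k,\tau')$, one of three cases applies.

- If $y_k\ge Y$, then $b_k\ge1-\delta$, so $\dot\Psi=\dot x_k\le d_k\le7\delta$.
- If $y_k<Y$ and $D_k\ge0$, then $\dot x_k\le D_k+6\delta$. By (12), $\frac{10}9\dot y_k\ge G_k\ge\beta/4+D_k-\delta\ge D_k$. So $\dot\Psi\le6\delta$.
- If $y_k<Y$ and $D_k<0$, then $\dot x_k\le0$ and $G_k\ge\beta/4+D_k\ge-2\delta$. So $\dot\Psi\le3\delta$.

Suppose $\tau'\le2\tau_k$. Combining these cases with (20) and (16) gives
$$x_k(\tau')\le\Psi(\tau')+\tfrac{10}9Y\le20Y-\Big(\frac\beta{20}-7\delta\Big)\tau_k\le20Y-46Y<-Y.$$
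But $x_k(\tau')\ge-Y$ by continuity. This contradiction proves $\tau_{k+1}\ge\tau'>2\tau_k$.

**Step 4: conclusion.** We have shown that $\tau_{h+1}\ge2^h\tau_0>2^h$. Let $\tau<\tau_{h+1}$ and $k\ge h+1$. Then $D_k\le-\beta/4$. So $v_k\le c_k$, and *skip* in $\mathsf g_k$ is worth $\beta/4+c_k+D_k\le c_k$. Every state of level $k$ therefore has value at most $3/4$.

The optimal value of such a state is at least $\gamma^{M+m+2}\ge0.97$. Levels $h+1,\dots,m$ are half of all levels, and they contain at least $49\%$ of the states. Hence $\mathcal J_\star-\mathcal J\ge0.49\times0.22>1/10$. Finally, $1.05\,W\le1$, so $\tau$ never exceeds the original time. ∎

#### A.2.4 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Given $k$ separate states, let $h=\lfloor\min\{k/C,(|\mathcal S|/C)^{1/3}\}\rfloor$. If $h\ge1$, Theorem 1 applies with $H\le|\mathcal S|$, so $2^h\le\mathrm{poly}(|\mathcal S|)$. Thus $h=\mathcal O(\log|\mathcal S|)$, which forces $k=\mathcal O(\log|\mathcal S|)$. ∎

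*Proof of Proposition 3.* The flow is $\dot\theta_{s,a}=2d_\pi(s)\theta_{s,a}\mathrm{adv}_\pi(s,a)$. In terms of the policy,
$$\tfrac{d}{dt}\log\pi(a|s)=4d_\pi(s)\,\mathrm{adv}_\pi(s,a).$$
Values are nondecreasing by (8), and $\log\pi_T(a|s)\ge-\log|\mathcal A|-4H^2T$.

Let $\xi=\varepsilon/(2H)$. Suppose $\|v_\star-v_T\|_\infty\le E$, and set $T'=T+(\log|\mathcal A|+4H^2T)/(\mu_{\min}\xi)$. After time $T$, an optimal action $a_\star$ satisfies $q(s,a_\star)\ge v_\star(s)-\gamma E$. If $v_{T'}(s)<v_\star(s)-\gamma E-\xi$, then $\mathrm{adv}(s,a_\star)\ge\xi$ throughout $[T,T']$. This would give $\log\pi_{T'}(a_\star|s)>0$, which is impossible. So $\|v_\star-v_{T'}\|_\infty\le\gamma E+\xi$.

Start from $T=0$ and $E=H$. After $j=\lceil H\log(2H/\varepsilon)\rceil$ such stages, the error is at most $\gamma^jH+\xi H\le\varepsilon$. Each stage multiplies $T+1$ by at most $8|\mathcal A|H^3/(\mu_{\min}\varepsilon)$. ∎

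### A.3 Convergence rate proofs (Section 3.2)

*Proof of Proposition 4.* Write $\pi=\pi_\theta$, and differentiate $N(\pi-\bar\pi)=z/|\mathcal A|$ as $w$ moves in direction $u$. We have $\dot z=|\mathcal A|(\pi^u-\bar\pi)$ and $\dot N=-\langle\omega,\dot z\rangle=1-|\mathcal A|\langle\omega,\pi^u\rangle$. Hence
$$N\dot\pi=(\pi^u-\pi)+|\mathcal A|\langle\omega,\pi^u\rangle\,(\pi-\bar\pi).$$
Multiplying by $d_\pi(s)q_\pi(s,a)$ and summing over $(s,a)$ gives (4).

For $u=w/N$, we have $\pi^u=\pi$ and $|\mathcal A|\pi=(N+z)/N=(1-\log\omega)/N$. Substituting in (4) gives (5). ∎

*Proof of Theorem 5.* Let $\Delta_t\doteq\mathcal J_\star-\mathcal J(\theta_t)$, and assume $\Delta_T>0$. By Lemma 11 with $\kappa_1=1$ and $\kappa_2=0$, $\mathcal J$ is $13H^3$-smooth. Therefore
$$\Delta_{t+1}\le\Delta_t-\tfrac\eta2\|\nabla\mathcal J(\theta_t)\|^2.\tag{21}$$

**Step 1: a lower bound on the gradient.** Let $R=|\mathcal A|\sqrt{|\mathcal S|}$ and $\mathcal J_{\min}=\min_\pi\mathcal J(\pi)$. If $\Gamma\ge0$, we apply (4) with $\pi^u$ greedy for $q_\pi$, and then (7):
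$$NR\|\nabla\mathcal J\|\ge\sum_sd_\pi(s)\max_a\mathrm{adv}_\pi(s,a)\ge\mu_{\min}\max_{s,a}\mathrm{adv}_\pi(s,a)\ge\frac{\mu_{\min}}H(\mathcal J_\star-\mathcal J).$$
If $\Gamma<0$, we apply (4) with $\pi^u$ minimizing $q_\pi$ in every state. Both terms on its right side are then nonpositive. The same computation gives $NR\|\nabla\mathcal J\|\ge\frac{\mu_{\min}}H(\mathcal J-\mathcal J_{\min})$.

The run starts at $\bar\pi$, whose advantages sum to zero in each state. By (21) and (7),
$$\mathcal J(\theta_t)-\mathcal J_{\min}\ge\mathcal J(\bar\pi)-\mathcal J_{\min}\ge\mu_{\min}\max_{s,a}(-\mathrm{adv}_{\bar\pi})\ge\frac{\mu_{\min}}{|\mathcal A|}\max_{s,a}\mathrm{adv}_{\bar\pi}\ge\frac{\mu_{\min}\Delta_0}{|\mathcal A|H}.$$
Since $\Delta_0\ge\Delta_t$, both cases give $N_t\|\nabla\mathcal J(\theta_t)\|\ge\Delta_t/B$, where $B\doteq|\mathcal A|RH^2/\mu_{\min}^2$. With (21), we obtain $1/\Delta_{t+1}-1/\Delta_t\ge\eta/(2B^2N_t^2)$. Summing over $t$,
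$$\Sigma\doteq\sum_{t<T}\frac\eta{N_t^2}\le\frac{2B^2}{\Delta_T}.\tag{22}$$

**Step 2: growth of the normalizer.** By (5) and (9), $\langle w,\nabla\mathcal J\rangle\le H^2\ell/N$. By Lemma 11, $\eta\|\nabla\mathcal J\|^2\le H^2\ell/N$. Hence $\rho_{t+1}^2\le\rho_t^2+3\eta H^2\ell/N_t$, and
$$\rho_{t+1}-\rho_t\le\frac{3\eta H^2\ell}{2N_t\rho_t}\le2.13\,H^2\ell\,\frac\eta{N_t^2}.$$
Using $\rho_0=\ell$, $\Delta_T\le H$ and (22), we get $N_t\le\sqrt2\rho_t\le7.5\,H^2\ell B^2/\Delta_T$ for all $t\le T$. Therefore
$$\eta T\le\Sigma\cdot\max_{t<T}N_t^2\le125\,H^4\ell^2B^6/\Delta_T^3.$$
Solving for $\Delta_T$ proves the theorem. ∎

### A.4 Stochastic update proofs (Section 3.3)

The proof rests on a potential function which expresses that, away from stationarity, the weights grow only in exchange for value. Set $\Lambda\doteq12H^2\ell R^2/\varepsilon^2$ and $V\doteq\Lambda\mathcal J-\rho$.

**Lemma 8 (Drift of the potential).** *If $\mathcal G_R(\theta)>\varepsilon$, then $\langle\nabla V,\nabla\mathcal J\rangle\ge\varepsilon/(3|\mathcal A|\rho^2)$ at $\theta$.*

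*Proof.* By (5),
$$\langle\nabla V,\nabla\mathcal J\rangle=\Lambda\|\nabla\mathcal J\|^2-\frac{\Gamma\,(1+\mathrm{Ent}(\omega))}{N\rho}.$$
If $\Gamma\le-\varepsilon/(2|\mathcal A|)$, this is at least $\varepsilon/(2|\mathcal A|N\rho)$.

Otherwise, apply (4) to the vector $u$ that attains $\mathcal G_R$. Since $\langle\omega,\pi^u\rangle\in[0,1]$, we get $NR\|\nabla\mathcal J\|\ge\varepsilon/2$. Hence $\Lambda\|\nabla\mathcal J\|^2\ge3H^2\ell/N^2\ge2H^2\ell/(N\rho)$. By (9), the expression is then at least $H^2\ell/(N\rho)$.

In both cases, the claim follows from $N\le\sqrt2\rho$. ∎

**Lemma 9 (Moments of REINFORCE).** *The estimate $\hat g$ of Eq. (6) is unbiased. Its $w$-component has expected norm at most $6H^2$, and $\mathbb E\|\hat g\|^2\le216H^4K^2(2+\|w\|)^2$.*

*Proof.* Since $\mathbb P(L>j)=\gamma^j$, we have $\mathbb E\hat g=\sum_{i\le j}\gamma^j\,\mathbb E[R_j\nabla\log\pi(A_i|S_i)]=\nabla\mathcal J$. Moreover, $\mathbb EL^2\le2H^2$ and $\mathbb EL^4\le24H^4$, and the sum in (6) has at most $L^2$ terms.

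Along a unit direction in $w$, $\|\dot z\|_\infty\le1$. Along any unit direction in $\theta$,
$$\|\dot z\|_\infty,\ \|\ddot z\|_\infty\le K(2+\|w\|).\tag{23}$$
Lemma 11 then gives $\|\nabla_w\log\pi\|\le3$ and $\|\nabla\log\pi\|\le3K(2+\|w\|)$, and both bounds follow. ∎

*Proof of Theorem 6.* Define
$$\bar\rho=\rho_0+\Lambda H+1,\qquad\mathcal T=\frac{3|\mathcal A|\bar\rho^3}\varepsilon,\qquad\hat\rho=\rho_0+\frac{12H^2\mathcal T}\zeta,$$
$$P=216\,\Lambda H^4K^2(2+\hat\rho)^2,\qquad T_0=\frac{68\,\mathcal T^2P^3}{\zeta\varepsilon^2}.$$

**Step 1: controlling the noise.** By Lemma 9, the path of $w$ has expected length at most $6H^2\mathcal T$. By Markov's inequality, with probability at least $1-\zeta/2$, all iterates lie in the convex set $\mathcal B\doteq\{\|w\|\le\hat\rho\}$.

The gradient and Hessian of $\rho$ have norm at most $1$. By (23) and Lemmas 9 and 11, on $\mathcal B$ the number $P$ bounds $\mathbb E\|\hat g\|^2$, as well as the gradients and Hessians of $\mathcal J$ and $V$. For $U\in\{\mathcal J,V\}$, let
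$$Z^U_t\doteq\eta\sum_{i<t}\mathbf 1_{\theta_i\in\mathcal B}\langle\nabla U(\theta_i),\hat g_i-\nabla\mathcal J(\theta_i)\rangle,\qquad Q\doteq\frac{P\eta^2}2\sum_{i<T}\mathbf 1_{\theta_i\in\mathcal B}\|\hat g_i\|^2.$$
Each $Z^U$ is a martingale with $\mathbb E(Z_T^U)^2\le\eta\mathcal TP^3$, and $\mathbb EQ\le\eta\mathcal TP^2/2$. By Doob's and Markov's inequalities, $Q$ and all $|Z_t^U|$ are at most $\varepsilon/4$, except with probability $34\,\eta\mathcal TP^3/\varepsilon^2\le\zeta/2$.

By Taylor's formula, the following therefore holds with probability at least $1-\zeta$, for both choices of $U$ and all $t\le T$:
$$\Big|U(\theta_t)-U(\theta_0)-\eta\sum_{i<t}\langle\nabla U,\nabla\mathcal J\rangle(\theta_i)\Big|\le\frac\varepsilon2.\tag{24}$$

**Step 2: some iterate is nearly stationary.** Assume (24), and suppose that $\mathcal G_R(\theta_t)>\varepsilon$ for all $t<T$. Lemma 8 gives $V(\theta_t)\ge V(\theta_0)-1/2$, so $\rho_t\le\bar\rho$ for all $t\le T$. Applying Lemma 8 again,
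$$V(\theta_T)-V(\theta_0)\ge\frac{\mathcal T\varepsilon}{3|\mathcal A|\bar\rho^2}-\frac12=\bar\rho-\frac12.$$
But $V(\theta_T)-V(\theta_0)\le\Lambda H+\rho_0=\bar\rho-1$, a contradiction. So $\mathcal G_R(\theta_t)\le\varepsilon$ for some $t<T$.

**Step 3: the last iterate.** Eq. (24) with $U=\mathcal J$ gives $\mathcal J(\theta_T)\ge\mathcal J(\theta_t)-\varepsilon$. Write $\pi=\pi_{\theta_t}$. By (7), and since $d_{\pi_\star}\le C_\star\mu\le C_\star d_\pi$,
$$\mathcal J_\star-\mathcal J(\theta_t)\le C_\star\sum_sd_\pi(s)\max_a\mathrm{adv}_\pi(s,a)=C_\star\big(\mathcal G_R(\theta_t)+\varepsilon_{\rm app}(\theta_t)\big).$$
This proves the bound. In the tabular case, every policy is some $\pi^u$ with $\|u\|\le|\mathcal A|\sqrt{|\mathcal S|}$ (Appendix A.1), so $\varepsilon_{\rm app}=0$. ∎

### A.5 Technical lemmas

The first lemma is a standard computation (see Agarwal et al., 2021), which we include with our constants.

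**Lemma 10 (Derivatives of the objective).** *Suppose that, at a point of a $C^2$ curve of policies, $\|\dot\pi(\cdot|s)\|_1\le C_1$ and $\|\ddot\pi(\cdot|s)\|_1\le C_2$ for all $s$. Then $|\dot{\mathcal J}|\le C_1H^2/2$ and $|\ddot{\mathcal J}|\le C_2H^2/2+C_1^2H^3$.*

*Proof.* The derivatives of $\pi(\cdot|s)$ sum to zero, so we may replace $q$ by $q-H/2$ in (8). This gives $\|\dot q\|_\infty\le\|\dot v\|_\infty\le C_1H^2/2$. Differentiating Bellman's equation twice gives $\ddot v=(I-\gamma\mathsf P_\pi)^{-1}\sum_a(\ddot\pi q+2\dot\pi\dot q)$, and the second bound follows. ∎

**Lemma 11 (Derivatives of the shared normalizer).** *Under parametrization (3), suppose that $\|\dot z\|_\infty\le\kappa_1$ and $\|\ddot z\|_\infty\le\kappa_2$ at a point of a curve. Then*
$$\|\dot\pi(\cdot|s)\|_1\le\frac{3\kappa_1}N,\qquad\Big|\frac{\dot\pi}\pi\Big|\le3\kappa_1,\qquad|\dot{\mathcal J}|\le\frac{3H^2\kappa_1}{2N},\qquad|\ddot{\mathcal J}|\le H^3(13\kappa_1^2+2\kappa_2).$$

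*Proof.* We have $\dot N=-\langle\omega,\dot z\rangle$ and $\ddot N=\mathrm{Var}_\omega(\dot z)-\langle\omega,\ddot z\rangle$. Hence $|\dot N|\le\kappa_1$ and $|\ddot N|\le\kappa_1^2+\kappa_2$. Differentiating $N(\pi-\bar\pi)=z/|\mathcal A|$ gives
$$N\dot\pi=\frac{\dot z}{|\mathcal A|}-\dot N(\pi-\bar\pi),\qquad N\ddot\pi=\frac{\ddot z}{|\mathcal A|}-2\dot N\dot\pi-\ddot N(\pi-\bar\pi).$$
Since $\|\pi(\cdot|s)-\bar\pi(\cdot|s)\|_1\le2$ and $N\ge1$, Lemma 10 applies with $C_1=3\kappa_1/N$ and $C_2=8\kappa_1^2+3\kappa_2$.

Finally, $\dot\pi/\pi=(\dot N+\dot z)/(N+z)-\dot N/N$, and both denominators are at least $1$. ∎
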